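# A dichotomy for linear and semidefinite formulations of congruency-constrained cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A congruency-constrained minimum cut is a cheapest cut among those whose number of vertices is congruent to $r$ modulo $m$. For constant $m$, Nägele and Zenklusen gave a randomized approximation scheme that reduces this problem to minimum $s$–$t$ cut problems, which are selected by inspecting the edge weights. We determine when it can be replaced by one compact convex program whose constraints do not depend on the weights. For odd cuts, this is known to be impossible. We show that on $n$ vertices there is an exact linear program of size $n^{O(m^5)}$ whenever $r\equiv 0$ or $r\equiv n\pmod m$. In particular, the even cut dominant has polynomial extension complexity. The construction combines monotone threshold formulas with a new structure theorem for near-minimum cuts. Two lower bounds complete the picture. For $r=0$, large $m$, and multiples $n\ge m^2$ of $m$, exact semidefinite programs need size $n^{\Omega(m)}$. For constant $m$ and every residue other than $0$ and $n$, they need size $2^{\Omega(n)}$, even for a constant-factor approximation. The classification extends to arbitrary vertex multiplicities.

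**Keywords** Minimum cuts · Congruency-constrained optimization · Extended formulations · Even cuts

**Mathematics Subject Classification** 90C27 · 90C57 · 90C22 · 68Q17

## 1 Introduction

Global minimum cuts, minimum odd cuts and minimum even cuts can all be found in polynomial time. Their polyhedra behave less uniformly: global minimum cuts are described by a linear program of polynomial size, and odd cuts are not. We locate the boundary between these two behaviors within the following problem class, studied by Nägele and Zenklusen [20].

> **Congruency-Constrained Minimum Cut (CCMC):** The input consists of a graph $G=(V,E)$, weights $w\in\mathbb R^E_{\ge0}$, multiplicities $\gamma\colon V\to\mathbb Z_{\ge0}$, a modulus $m\ge1$ and a residue $r$. A set $\emptyset\subsetneq C\subsetneq V$ is *feasible* if $\gamma(C)\equiv r\pmod m$. Find a feasible $C$ minimizing $w(\delta(C))$.

It is shown in [20] that (CCMC) has a polynomial time randomized approximation scheme (PRAS) for every constant $m$. Feasibility of $C$ only depends on its intersection with
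$$V_{\not\equiv0}:=\{v\in V\mid \gamma(v)\not\equiv0 \pmod m\},$$
and once this intersection is fixed, an ordinary cut problem remains. The PRAS shrinks $V_{\not\equiv0}$ to constant size, by random contractions and reductions of the modulus, and then enumerates its subsets. The shrinking is guided by $w$.

We ask whether this dependence on $w$ can be removed. Is there a single small linear or semidefinite program that solves, or approximates, (CCMC) for all weights? A better polyhedral understanding of congruency constraints has recently been called for in [18].

Since missing edges can be given weight zero, we let $G$ be the complete graph on $n=|V|\ge2$ vertices. We call $(V,\gamma,m,r)$ a *constraint*, and we assume throughout that it has a feasible cut. We write $\mathrm{OPT}(w)$ for the optimal value.

A *semidefinite formulation of size $s$* describes a set $K\subseteq\mathbb R^E$ as a projection of the solution set of linear equations and one $s\times s$ linear matrix inequality. It is *linear* if the matrix is diagonal, so that it consists of $s$ linear inequalities. It has *factor* $\rho\ge1$ if $K$ contains the incidence vector of $\delta(C)$ for every feasible $C$, and
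$$w^\top x\ge \mathrm{OPT}(w)/\rho\qquad\forall x\in K,\ w\in\mathbb R^E_{\ge0}.$$
It is *exact* if $\rho=1$. In this case $K+\mathbb R^E_{\ge0}$ is the dominant of the convex hull of the feasible cuts.

### 1.1 Our results

A constraint is *homogeneous* if $r\equiv0$ or $r\equiv\gamma(V)\pmod m$, that is, if one of the excluded sets $\emptyset$ and $V$ satisfies the congruence. Our main result is that this condition suffices for a compact linear program, whatever the prime factors of $m$ are.

**Theorem 1** *Every homogeneous constraint has an exact linear formulation of size $n^{O(m^5)}$. For constant $m$, it can be constructed in polynomial time.*

To our knowledge, no polynomial bound was known even for even cuts. The exponent has to grow at least linearly with $m$.

**Theorem 2** *There are absolute constants $c>0$ and $m_0$ such that the following holds. If $m\ge m_0$ and $n\ge m^2$ is a multiple of $m$, then every exact semidefinite formulation for the constraint $|C|\equiv0\pmod m$ has size at least $n^{cm}$.*

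We do not close the gap between the exponents $m$ and $m^5$.

To treat the remaining constraints, we first remove one redundancy. Suppose that $m$ is even and $\gamma(V)\equiv2r+m/2\pmod m$. Then a cut $C$ satisfies $\gamma(C)\equiv r\pmod{m/2}$ if and only if $C$ or $V\setminus C$ is feasible. Halving the modulus therefore does not change the feasible edge sets. A constraint is *reduced* if it is not of this form. One halving always produces a reduced constraint.

**Theorem 3** *For every $m$ there are $c>0$ and $N_0$ such that the following holds for every reduced inhomogeneous constraint with modulus $m$, where $N=|V_{\not\equiv0}|$.*

*(i) There is an exact linear formulation of size $O(2^Nn^2)$.*

*(ii) If $N\ge N_0$, then every semidefinite formulation with factor $\rho$ has size at least $2^{cN}/\rho$.*

Part (i) is the enumeration step of [20] without any shrinking. By part (ii), no formulation improves on its exponent by more than a constant factor. Hence the PRAS has no counterpart among formulations in the inhomogeneous case. For cardinality constraints, the classification reads as follows.

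**Corollary 4** *Fix $m$ and $\rho\ge1$, and consider the constraint $|C|\equiv r\pmod m$ for large $n$. If $r\equiv0$ or $r\equiv n\pmod m$, it has an exact linear formulation of polynomial size. Otherwise, the smallest linear formulation and the smallest semidefinite formulation with factor $\rho$ both have size $2^{\Theta(n)}$.*

### 1.2 Further discussion on related results

Efficient algorithms are due to Padberg and Rao [23] for odd cuts, to Barahona and Conforti [3] for even cuts, and to Nägele, Sudakov and Zenklusen [19] for constant prime power moduli.

The odd cut dominant has exponential extension complexity by Rothvoß's theorem on matchings [24]; see [9, Sect. 5.7]. Bounds on shifted matching slack matrices extend this to every constant factor, for linear formulations by Braun and Pokutta [7], and for semidefinite ones by OpenAI [21]. Thus Theorem 3 (ii) is known for odd cuts and constant $\rho$. A parity constraint also makes the bipartite matching polytope hard [15], while uncapacitated circulations with congruency constraints have compact formulations [22].

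Our construction evaluates monotone formulas on polytopes, an operation introduced by Fiorini, Huynh and Weltge [10] that goes back to an idea of Hrubeš [14]. Threshold circuits were used for knapsack covers in [4]. In [10], the number of iterations is controlled by the pitch or notch of an inequality. We bound it through the structure of near-minimum cuts instead. One ingredient is that many disjoint cheap sets can be combined into a feasible cut. This observation appears in work of Geelen and Kapadia on even cuts [11], and it underlies the reduction families of [20].

Our lower bounds use the method of [21], which builds on Lee, Raghavendra and Steurer [17] and on Grigoriev [13]. Exponential bounds for constraint satisfaction problems were obtained in [16]. We claim no novelty for this method. Our part consists of the two encodings into cuts. Since [21] works modulo $2$, we prove the version for general moduli that we need.

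### 1.3 Organization of the paper

Section 2 presents the formulation and derives Theorem 1 from a structure theorem, which is proved in Sect. 3. Section 4 derives Theorems 2 and 3 and Corollary 4 from a bound on positive semidefinite rank. That bound is proved in Sect. 5.

## 2 An overview of our approach

In this section and the next, the constraint is homogeneous. By passing to complements we may assume $r=0$. We may also assume $\gamma(v)\in\{1,\dots,m\}$ for all $v\in V$.

For nonempty $A,B\subseteq V$, an *$A$–$B$ cut* is a set $X$ with $A\subseteq X\subseteq V\setminus B$. We think of the vertices of $A$ and $B$ as being *pinned* to the two sides. Let $\mu(A,B)$ be the minimum weight of an $A$–$B$ cut, or $\infty$ if $A\cap B\ne\emptyset$. Define
$$P(A,B):=\left\{x\in[0,1]^E\;\middle|\;\exists p\in[0,1]^V:\ p|_A=1,\ p|_B=0,\ x_{uv}\ge|p_u-p_v|\ \ \forall uv\in E\right\}.$$
This polytope has a linear formulation of size $O(n^2)$ and contains the incidence vectors of all $A$–$B$ cuts. Rounding $p$ at a uniformly random threshold shows that $w^\top x\ge\mu(A,B)$ on $P(A,B)$.

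Our plan is to guess the integer $k=\gamma(C)$. If a set $X$ has $\gamma(X)<k$, then $C$ has a vertex outside $X$, and pinning that vertex excludes $X$. The formulation must provide such a vertex for all sets $X$ at once, because it does not know which sets are cheap. Monotone formulas achieve this.

Let $\Phi$ be a formula with gates $\wedge$ and $\vee$ whose variables are indexed by $V$. We view it as accepting subsets of $V$. Given polytopes $P_v\subseteq[0,1]^E$ for $v\in V$, let $\Phi[P_v]$ be obtained by reading the variable $v$ as $P_v$, each $\wedge$ as intersection, and each $\vee$ as the convex hull of the union.

**Lemma 5** (cf. [10]) *The polytope $\Phi[P_v]$ lies in $\operatorname{conv}\bigcup_vP_v$ and has the following properties.*

*(i) If $\Phi$ accepts $\{v\mid x\in P_v\}$, then $x\in\Phi[P_v]$.*

*(ii) If an open halfspace meets $\Phi[P_v]$, then $\Phi$ accepts the set of all $v$ such that the halfspace meets $P_v$.*

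*(iii) If $\Phi$ has $\sigma$ leaves and every $P_v$ has a linear formulation of size at most $s$, then one can efficiently obtain one of size at most $\sigma(s+2)$ for $\Phi[P_v]$.*

*Proof* All claims follow by induction on $\Phi$. For (ii), a halfspace that meets $P\cap P'$ meets both polytopes, and a halfspace that meets $\operatorname{conv}(P\cup P')$ meets at least one. For (iii), sizes add up under intersection. The same holds for the convex hull of a union, with two additional inequalities, by Balas' construction [2]. Empty members of a union are discarded. □

For $0<k<\gamma(V)$, let $\Phi_k$ be a monotone formula that accepts exactly the sets $S$ with $\gamma(S)\ge k$. Sorting networks with $p$ inputs and depth $O(\log p)$ can be constructed in polynomial time [1]. Feeding each variable $v$ into $\gamma(v)$ inputs of such a network yields a formula $\Phi_k$ with at most $\sigma=(mn)^{O(1)}$ leaves. Set
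$$\begin{aligned}P_k^0(A,B)&:=P(A,B),\\ P_k^{i+1}(A,B)&:=\Phi_k\big[P^i_k(A\cup\{v\},B)\big]\ \cap\ \Phi_{\gamma(V)-k}\big[P^i_k(A,B\cup\{v\})\big].\end{aligned}\tag{1}$$
By Lemma 5 and induction, $P^i_k(A,B)$ is contained in $P(A,B)$, and it contains the incidence vector of every $A$–$B$ cut $C$ with $\gamma(C)=k$.

For the analysis, fix $w\ge0$ with $\mathrm{OPT}(w)\ge1$, and write $f(X):=w(\delta(X))$. Also fix a multiple $k$ of $m$ with $0<k<\gamma(V)$. Call $(A,B)$ *$i$-violated* if $P_k^i(A,B)$ contains a point with $w^\top x<1$. This implies $\mu(A,B)<1$.

**Lemma 6** (Pinning lemma) *Let $(A,B)$ be $(i+1)$-violated and let $X\subseteq V$.*

*(i) If $\gamma(X)<k$, then $(A\cup\{v\},B)$ is $i$-violated for some $v\notin X$.*

*(ii) If $\gamma(X)>k$, then $(A,B\cup\{v\})$ is $i$-violated for some $v\in X$.*

*Proof* By Lemma 5 (ii), the vertices $v$ for which $(A\cup\{v\},B)$ is $i$-violated have total multiplicity at least $k$. In case (i), they cannot all lie in $X$. Likewise, those for which $(A,B\cup\{v\})$ is $i$-violated have total multiplicity at least $\gamma(V)-k$. In case (ii), they cannot all lie in $V\setminus X$. □

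It remains to show that a number of pins depending only on $m$ excludes all cuts of weight less than $1$. We use the standard inequalities
$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y),\qquad f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).\tag{2}$$

The case $m=2$ shows the idea. Let $X$ and $Y$ be $A$–$B$ cuts of weight less than $1$, so that both have odd multiplicity. If neither contains the other, then either $X\cap Y$ and $X\cup Y$ are both feasible, or $X\setminus Y$ and $Y\setminus X$ are both feasible. This contradicts (2), so these cuts form a chain. No member has multiplicity $k$. Two pins now exclude the whole chain: one outside the largest member with $\gamma(X)<k$, and one inside the smallest member with $\gamma(X)>k$.

For larger $m$, the cheap cuts need not be covered by a bounded number of chains. We therefore remove them in layers of nearly equal weight. Put
$$t:=4m,\qquad \eta:=\frac{2}{t^2}=\frac1{8m^2},\qquad T:=\lfloor t^2\ln m\rfloor+1.$$
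Let $\mathcal N(A,B)$ be the family of all $A$–$B$ cuts $X$ with $f(X)<\min\{1,\ \mu(A,B)+\eta\}$. The following is our main structural result.

**Theorem 7** *Let $r=0$ and $\mathrm{OPT}(w)\ge1$. Let $A,B\subseteq V$ be nonempty and disjoint, and let $\emptyset\ne\mathcal M\subseteq\mathcal N(A,B)$.*

*(i) If no member of $\mathcal M$ contains another, then $|\mathcal M|\le m^t$.*

*(ii) There is $X\in\mathcal M$ such that every $v\notin X$ is missed by at least $|\mathcal M|/t$ members of $\mathcal M$.*

*(iii) There is $X\in\mathcal M$ such that every $v\in X$ lies in at least $|\mathcal M|/t$ members of $\mathcal M$.*

Theorem 7 allows for a halving argument that removes one layer. The procedure below is only used in the analysis.

> **Algorithm 1: Removing one layer.**
>
> **Input:** An $i$-violated pair $(A,B)$ with $i\ge2T$.
>
> 1. Let $\mathcal M^-$ consist of the maximal sets in $\{X\in\mathcal N(A,B)\mid\gamma(X)<k\}$, and let $\mathcal M^+$ consist of the minimal sets in $\{X\in\mathcal N(A,B)\mid\gamma(X)>k\}$. Set $(A',B'):=(A,B)$.
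> 2. While $\mathcal M^-\ne\emptyset$: choose $X\in\mathcal M^-$ by Theorem 7 (ii), add to $A'$ a vertex $v\notin X$ given by Lemma 6 (i), and delete from $\mathcal M^-$ all sets that miss $v$.
> 3. While $\mathcal M^+\ne\emptyset$: choose $X\in\mathcal M^+$ by Theorem 7 (iii), add to $B'$ a vertex $v\in X$ given by Lemma 6 (ii), and delete from $\mathcal M^+$ all sets that contain $v$.
>
> **Return** $(A',B')$.

**Lemma 8** *If $(A,B)$ is $i$-violated and $i\ge2T$, then Algorithm 1 returns a pair $(A',B')$ that is $j$-violated for some $j\ge i-2T$ and satisfies $\mu(A',B')\ge\mu(A,B)+\eta$.*

*Proof* By Theorem 7 (i), both families start with at most $m^t$ members. Each iteration deletes at least a $1/t$ fraction of the current family. Since $m^t(1-1/t)^T\le m^te^{-T/t}<1$, each loop has at most $T$ iterations. Every iteration lowers the level of violation by one, which proves the first claim.

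Let $X\in\mathcal N(A,B)$. As $f(X)<1$, the cut $X$ is infeasible, so $\gamma(X)\ne k$. If $\gamma(X)<k$, then $X$ lies in an initial member of $\mathcal M^-$, and hence misses a vertex of $A'$. If $\gamma(X)>k$, then $X$ contains an initial member of $\mathcal M^+$, and hence meets $B'$. So no member of $\mathcal N(A,B)$ is an $A'$–$B'$ cut. Every $A'$–$B'$ cut is an $A$–$B$ cut, and thus $\mu(A',B')\ge\min\{1,\mu(A,B)+\eta\}$. Finally, $\mu(A',B')<1$ because the pair is violated. □

*Proof of Theorem 1* Let $L:=2T/\eta=16m^2T$ and
$$K:=\operatorname{conv}\bigcup_{k}\ \bigcup_{u\ne v}P_k^L(\{u\},\{v\}),$$
where $k$ ranges over the multiples of $m$ with $0<k<\gamma(V)$. Then $K$ contains the incidence vectors of all feasible cuts.

We show that $w^\top x\ge\mathrm{OPT}(w)$ on $K$ for all $w\ge0$. This is clear if $\mathrm{OPT}(w)=0$, so by scaling we assume $\mathrm{OPT}(w)=1$. If the inequality fails, then for some $k$ some pair $(\{u\},\{v\})$ is $L$-violated. Applying Lemma 8 exactly $1/\eta$ times yields a violated pair with $\mu\ge1$, a contradiction.

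By Lemma 5 (iii), each level of (1) multiplies the size by at most $6\sigma$. There are at most $n^3$ choices of $(k,u,v)$. Hence $K$ has a linear formulation of size
$$(6\sigma)^L\cdot O(n^5)=(mn)^{O(m^4\log(2m))}\le n^{O(m^5)}.$$
The recursion is explicit and can be carried out in polynomial time for constant $m$. □

## 3 The structure of near-minimum cuts through uncrossing

We keep the assumptions of Theorem 7 and write $\mathcal N:=\mathcal N(A,B)$ and $\lambda:=\mu(A,B)$. Since $\mathcal N\neq\emptyset$, we have $\lambda<1$. Define a preorder on $V$ by
$$u\preceq v\quad:\Longleftrightarrow\quad\text{every }X\in\mathcal N\text{ that contains }v\text{ also contains }u.$$
All three parts of Theorem 7 rest on the fact that this preorder has small width.

**Lemma 9** *The set $V$ can be partitioned into at most $t$ chains of $\preceq$.*

*Proof* By Dilworth's theorem, applied to the equivalence classes of $\preceq$, it suffices to rule out $t$ pairwise incomparable vertices $v_1,\dots,v_t$. Suppose that they exist. For $i\ne j$, choose $X_{ij}\in\mathcal N$ with $v_i\in X_{ij}$ and $v_j\notin X_{ij}$. Let $X_i:=\bigcap_{j\ne i}X_{ij}$.

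The $A$–$B$ cuts are closed under union and intersection, and $f-\lambda$ is nonnegative on them. By (2), the function $f-\lambda$ is therefore subadditive under intersections of such cuts. This gives $f(X_i)<\lambda+t\eta$.

Let $Y_i:=X_i\setminus\bigcup_{j\ne i}X_j$. These sets are disjoint, they avoid $B$, and $v_i\in Y_i$. Let $c(v)$ be the number of sets $X_i$ containing $v$, and let $Z_p:=\{v\mid c(v)\ge p\}$ for $p\in[t]$. We claim that
$$\sum_{i=1}^tf(Y_i)+\sum_{p=3}^tf(Z_p)\le\sum_{i=1}^tf(X_i).\tag{3}$$
(Uncrossing arguments of this kind are also used to count approximate minimum cuts [5].)

To verify (3), consider an edge $uv$. If $u$ and $v$ lie in two different sets $Y_i$, then the edge is counted twice on each side. Otherwise, at most one set $Y_i$ separates $u$ and $v$. If one does, then exactly one of $c(u)$ and $c(v)$ equals $1$, so $Z_1$ or $Z_2$ separates $u$ and $v$. The edge is thus counted on the left at most as often as there are sets among $Z_1,\dots,Z_t$ that separate its ends. This number is $|c(u)-c(v)|$, and the edge is counted at least that often on the right.

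Every $Z_p$ is an $A$–$B$ cut, so (3) yields
$$\sum_{i=1}^tf(Y_i)<t(\lambda+t\eta)-(t-2)\lambda=2\lambda+2<4.$$
As $t=4m$, the $m$ cheapest sets $Y_i$ have total weight less than $1$. Among any $m$ integers, some nonempty subfamily has a sum divisible by $m$. The union of the corresponding sets $Y_i$ is a feasible cut of weight less than $1$, which contradicts $\mathrm{OPT}(w)\ge1$. □

### 3.1 Proof of Theorem 7

Let $V_1,\dots,V_t$ be the chains from Lemma 9, some of which may be empty. For each $i$, the sets $X\cap V_i$ with $X\in\mathcal N$ are initial segments of $V_i$, and hence are nested.

For (i), assign to $X\in\mathcal M$ the vector of residues of $\gamma(X\cap V_1),\dots,\gamma(X\cap V_t)$. Suppose that distinct $X,Y\in\mathcal M$ receive the same vector. By nestedness, $(X\setminus Y)\cap V_i$ is either empty or has multiplicity $\gamma(X\cap V_i)-\gamma(Y\cap V_i)\equiv0$. Hence $\gamma(X\setminus Y)\equiv0$, and likewise $\gamma(Y\setminus X)\equiv0$. Both differences are nonempty and avoid $B$, so both are feasible. By (2),
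$$2\le f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y)<2,$$
a contradiction. Thus $|\mathcal M|\le m^t$.

For (ii), call a vertex *frequent* if it is missed by fewer than $|\mathcal M|/t$ members of $\mathcal M$. From each chain that has a frequent vertex, select a $\preceq$-largest one. Fewer than $|\mathcal M|$ members miss a selected vertex, so some $X\in\mathcal M$ contains all of them. Then $X$ contains every frequent vertex, as required.

For (iii), call a vertex *rare* if it lies in fewer than $|\mathcal M|/t$ members of $\mathcal M$. From each chain that has a rare vertex, select a $\preceq$-smallest one. Some $X\in\mathcal M$ avoids all selected vertices, and therefore avoids every rare vertex. □

## 4 Lower bounds from inconsistent flow equations

Both lower bounds encode an unsolvable system of flow equations on an expander. There are constants $\alpha\in(0,1]$ and $h_0\ge10/\alpha$ such that for every even $h\ge h_0$, some simple cubic graph $H$ on $[h]$ satisfies $|\delta_H(I)|\ge\alpha|I|$ whenever $|I|\le h/2$ [6]. Fix such graphs, and put $\beta:=\alpha/15$.

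Let $d\ge2$, and fix *charges* $\sigma_1,\dots,\sigma_h\in\mathbb Z_d$ with nonzero sum. The *states* of a node $i$ are the elements of
$$\Omega_i:=\Big\{z_i\in\mathbb Z_d^{\delta_H(i)}\ \Big|\ \sum_{e}z_{i,e}=\sigma_i\Big\}.$$
Let $\Omega:=\prod_i\Omega_i$. A vector $z\in\Omega$ *satisfies* an edge $e=ij$ if $z_{i,e}+z_{j,e}=0$. Since the charges do not sum to zero, no $z$ satisfies all edges. A *penalty* is a function $\sum_ec_e(z)$ on $\Omega$, where $c_e$ depends only on the states of the ends of $e$ and vanishes when $e$ is satisfied.

**Definition 10** (Mixing encoding) A *$\theta$-mixing encoding* of node $i$ consists of finite sets $\mathcal U_i$ and $\mathcal Y_i$, and of a distribution $\pi_i^{y,z}$ on $\mathcal U_i$ for each $y\in\mathcal Y_i$ and $z\in\Omega_i$, such that
$$\mathbb E_{y}\Big(\mathbb E_{U\sim\pi_i^{y,z}}\,g(U)-\mathbb E_U\,g(U)\Big)^2\le\theta^2\,\mathbb E_U\,g(U)^2\tag{4}$$
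for all $z\in\Omega_i$ and all $g\colon\mathcal U_i\to\mathbb R$. Unspecified distributions are uniform.

Given encodings of all nodes, write $\pi^{y,z}:=\prod_i\pi_i^{y_i,z_i}$.

The *psd rank* of a matrix $M$ is the least $s$ such that $M(y,U)=\operatorname{tr}(G_yF_U)$ for positive semidefinite $s\times s$ matrices $G_y$ and $F_U$. We use the standard factorization theorem (see [12, 17]). If $K$ has a semidefinite formulation of size $s$, then every matrix of slacks of valid inequalities for $K$ at points of $K$ has psd rank at most $s+1$.

**Theorem 11** *Let $0<\theta\le1$ and $\varepsilon>0$, and suppose that every node has a $\theta$-mixing encoding. Let $M\colon\prod_i\mathcal Y_i\times\prod_i\mathcal U_i\to[0,\Lambda]$ have psd rank at most $s$. Suppose that there is a penalty $c$ with*
$$\mathbb E_{U\sim\pi^{y,z}}M(y,U)=c(z)-\varepsilon\qquad\text{for all }y\text{ and }z.$$
*Then $\varepsilon\le2s^3\Lambda\,\big(3d^6\theta^{\beta/2}\big)^h$.*

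We postpone the proof to Sect. 5 and first give the two applications.

### 4.1 Proof of Theorem 2

Let $d=2$, let $h$ be the largest even integer not exceeding $m$, and let $b$ be the largest multiple of $4$ below $n/m$. For large $m_0$, we have $h\ge h_0$ and $b\ge\sqrt n/2\geq 4$. Choose disjoint sets $S_1,\dots,S_h\subseteq V$ of size $b$, called *sites*. If $m$ is odd, add one more site that consists of a single vertex. The set $R$ of remaining vertices is nonempty.

For $i\in[h]$, let $\mathcal U_i:=S_i$. Let $\mathcal Y_i$ consist of the maps $S_i\to\Omega_i$ that take each of the four values $b/4$ times, and let $\pi_i^{y,z}$ be uniform on $y^{-1}(z)$. For random $y$, the set $y^{-1}(z)$ is a uniform sample of size $b/4$ without replacement. Hence (4) holds with $\theta^2=4/b$.

Fix $y=(y_1,\dots,y_h)$. Two vertices outside $R$ *conflict* if they lie in the same site, or if they lie in sites $S_i$ and $S_j$ with $ij\in E(H)$ and their states under $y$ do not satisfy $ij$. Define weights $w_y$ as follows.

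- Edges between non-conflicting vertices outside $R$ have weight $1/2$.
- Each $v\notin R$ is joined to one fixed vertex of $R$ by an edge whose weight makes the weighted degree of $v$ equal to $3n$.
- Edges inside $R$ have weight $3nm+1$.

All other edges have weight $0$. We claim that $\mathrm{OPT}(w_y)\ge\tau:=3nm-\binom m2+1$.

A cut that splits $R$ has weight at least $\tau$. Any other feasible cut has a side $X$ disjoint from $R$, and $|X|$ is a positive multiple of $m$ because $m$ divides $n$. Its weight is $3n|X|$ minus the number of non-conflicting pairs in $X$. If $|X|\ge2m$, this is at least $5n|X|/2\ge\tau$. If $|X|=m$, it equals $\tau-1$ plus the number of conflicts in $X$. There is at least one conflict: either two vertices of $X$ share a site, or $X$ selects a state for every node of $H$. This proves the claim.

For $U\in\prod_i\mathcal U_i$, let $C_U$ consist of $U_1,\dots,U_h$ and, if $m$ is odd, the vertex of the additional site. This cut is feasible. If there is an exact formulation of size $s$, then $M(y,U):=w_y(\delta(C_U))-\tau$ has psd rank at most $s+1$. For $U\sim\pi^{y,z}$, this entry is the number of edges not satisfied by $z$, minus one. Theorem 11 with $\varepsilon=1$ and $\Lambda=3h/2$ gives
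$$1\le3h\,(s+1)^3\Big(192\,(8/\sqrt n)^{\beta/4}\Big)^h.$$
Since $h\ge m-1$ and $n\ge m_0^2$, this implies $s\ge n^{cm}$ for an absolute constant $c>0$ once $m_0$ is large enough. □

### 4.2 Proof of Theorem 3

For (i), let $S\subseteq V_{\not\equiv0}$ satisfy $\gamma(S)\equiv r$. By inhomogeneity, both $S$ and $V_{\not\equiv0}\setminus S$ are nonempty. The convex hull of the polytopes $P(S,V_{\not\equiv0}\setminus S)$ over all such $S$ gives an exact linear formulation of size $O(2^Nn^2)$.

For (ii), we need an encoding with sites of constant size. Orient the edges of $H$ arbitrarily, and represent the charges by integers in $\{0,\dots,d-1\}$. Let $\ell\ge3d$ and $b$ be parameters, with $b$ large compared to $\ell$. For each node $i$, let $S_i$ be a set of size $b$. Let $\mathcal U_i$ consist of the subsets of $S_i$ of size $\ell_i:=d\ell+\sigma_i$, and let $\mathcal Y_i$ consist of the orderings of $S_i$.

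An ordering $y$ is cut into consecutive pieces. First come $d-1$ numbered *ports* for each edge $e\in\delta_H(i)$. These have size $1$ if $i$ is the tail of $e$, and size $d-1$ if $i$ is its head. They are followed by as many *blocks* of size $d$ as fit.

Given a state $z\in\Omega_i$, define $a_{i,e}\in\{0,\dots,d-1\}$ by $a_{i,e}\equiv z_e$ if $i$ is the tail of $e$, and by $a_{i,e}\equiv-z_e$ if it is the head. Select the first $a_{i,e}$ ports of each edge $e$. Together they have $j<3d^2$ elements, where $j\equiv\sum_ez_e\equiv\sigma_i\pmod d$. A sample from $\pi_i^{y,z}$ is the union of the selected ports and of $(\ell_i-j)/d$ distinct blocks chosen uniformly at random.

**Lemma 12** *For every $d\ge2$ and $\theta>0$, there are $\ell$ and $b$ such that these encodings are $\theta$-mixing.*

*Proof* Fix $i$ and $z$, and hence $j$. Centering $g$ does not increase its second moment, so we may assume $\mathbb Eg=0$ and $\mathbb Eg^2=1$. Let $\kappa_p$ be the mean of $g(U)g(U')$ over all pairs $U,U'\in\mathcal U_i$ with $|U\cap U'|=p$. By Cauchy–Schwarz, $|\kappa_p|\le1$. Below, $o(1)$ refers to $b\to\infty$ for fixed $\ell$, and is uniform in $g$.

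The left side of (4) equals $\mathbb E[g(U)g(U')]$, where $U$ and $U'$ are drawn independently from $\pi_i^{y,z}$ for a common random $y$. The law of this pair is invariant under permutations of $S_i$. With probability $1-o(1)$ the two samples share no block, and then $|U\cap U'|=j$. So the left side of (4) is $\kappa_j+o(1)$.

View $g$ as a symmetric function $\tilde g$ on $S_i^{\ell_i}$ that vanishes on tuples with a repeated entry. Under the uniform product measure, $\mathbb E\tilde g=0$ and $\mathbb E\tilde g^2\le1$. Let $g_1$ be the conditional expectation of $\tilde g$ given the first $j$ coordinates. Then $\mathbb Eg_1^2=\mathbb E[\tilde g(\xi)\tilde g(\xi')]$ for two tuples that share these coordinates and are otherwise independent. With probability $1-o(1)$, no further entries coincide. By permutation invariance again, $\mathbb Eg_1^2=\kappa_j+o(1)$.

If $j=0$, then $g_1=0$. Otherwise, take $\lfloor\ell/(3d)\rfloor$ disjoint groups of $j$ coordinates. The conditional expectations of $\tilde g$ given these groups are independent and have mean zero, so they are orthogonal. Each is a projection of $\tilde g$ and has the same norm as $g_1$. Bessel's inequality gives $\mathbb Eg_1^2\le1/\lfloor\ell/(3d)\rfloor$. It remains to choose first $\ell$ and then $b$ large enough. □

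We now embed this encoding into the given constraint. Let $q$ be a most frequent nonzero residue of $\gamma$, and let $d\ge2$ be its order in $\mathbb Z_m$. Let $W$ be the set of vertices with residue $q$, so that $|W|\ge N/m$. Reserve $d-1$ vertices of $W$.

The coset $r+\langle q\rangle$ has an element different from $r$ and from $\gamma(V)-r$. For $d\ge3$, this follows by counting. For $d=2$, the element $r+m/2$ works because the constraint is reduced. Let $C_0$ be a feasible cut. By adding reserved vertices to $C_0\setminus W$, we can reach every residue in the coset. We thus obtain a possibly empty set $R$ and some $\sigma_1\in\{1,\dots,d-1\}$ with
$$\gamma(R)\equiv r-\sigma_1q\qquad\text{and}\qquad r\notin\{0,\ \gamma(R),\ \gamma(V)-\gamma(R),\ \gamma(V)\}\pmod m.\tag{5}$$
Set all other charges to zero. Choose $\theta\in(0,1]$ with $3d^6\theta^{\beta/2}\le1/2$, and take $\ell$ and $b$ from Lemma 12. Place disjoint sites $S_1,\dots,S_h$ among the unreserved vertices of $W$, with $h$ even and as large as possible. For large $N_0$, we have $h\ge h_0$ and $h\ge N/(2mb)$.

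For $U\in\prod_i\mathcal U_i$, the set $C_U:=R\cup U_1\cup\dots\cup U_h$ has residue $r$. By inhomogeneity it is neither $\emptyset$ nor $V$, so it is feasible.

Every $y\in\prod_i\mathcal Y_i$ defines a partition of $V$ into the blocks, the *links*, the set $R$, and one part that holds all remaining vertices. Here a link is the union of two ports with the same number at the two ends of an edge of $H$. Let $w_y$ be the incidence vector of a union of paths, one spanning each nonempty part, where the path of a link starts at its tail port.

Blocks and links consist of $d$ vertices of $W$, and hence have residue $0$. By (5), no union of parts is feasible, so $\mathrm{OPT}(w_y)\ge1$. If there is a formulation of size $s$ with factor $\rho$, then
$$M(y,U):=w_y(\delta(C_U))-1/\rho$$
has psd rank at most $s+1$. Every path edge leaving $C_U$ has an end in some $U_i$, so the entries of $M$ lie in $[0,2N]$.

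For $U\sim\pi^{y,z}$, the only parts split by $C_U$ are links, and
$$w_y(\delta(C_U))=\sum_{e=ij\in E(H)}|a_{i,e}-a_{j,e}|.$$
This is a penalty. Theorem 11 gives $1/\rho\le4N(s+1)^3\,2^{-h}$, and hence $(\rho s)^3\ge2^h/(32N)$. Since $b$ is bounded in terms of $m$, part (ii) follows. □

*Proof of Corollary 4* The first claim is a case of Theorem 1. For the second, we check that halving the modulus preserves inhomogeneity. Suppose that $n\equiv2r+m/2\pmod m$ and that the halved constraint is homogeneous. As $n\equiv2r\pmod{m/2}$, this means $r\equiv0\pmod{m/2}$. Then $r\equiv0$ or $r\equiv m/2\equiv n\pmod m$, so the original constraint was homogeneous. Hence the reduced constraint is inhomogeneous. In particular its modulus is at least $2$, and Theorem 3 applies with $N=n$. □

## 5 Bounding psd rank through Fourier smoothing

We prove Theorem 11 along the lines of [21]. A small factorization makes $c-\varepsilon$ close to a sum of squares of low degree, and a suitable linear functional shows that this is impossible.

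Each $\Omega_i$ is a coset of a group of order $d^2$, with which we identify it by choosing a base point. Then $\Omega$ has $d^{2h}$ characters $\chi=\prod_i\chi_i$. The *support* of $\chi$ is the set of nodes $i$ with $\chi_i\ne1$, and $|\chi|$ denotes its size. A function has *degree* at most $p$ if it is a combination of characters with $|\chi|\le p$. The functional we need is a version of Grigoriev's [13].

**Lemma 13** *There is a linear functional $\tilde{\mathbb E}$ on $\mathbb C^\Omega$ such that*

*(i) $|\tilde{\mathbb E}g|\le d^{2h}\max_z|g(z)|$ for all $g$,*

*(ii) $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}c=0$ for every penalty $c$, and*

*(iii) $\tilde{\mathbb E}|g|^2\ge0$ for all $g$ of degree at most $\beta h$.*

*Proof* Call $I\subseteq[h]$ *small* if $|I|\le3\beta h=\alpha h/5$. In this case $H-I$ has a component $H_I$ with more than $h/2$ nodes. Otherwise, expansion would give $\alpha(h-|I|)\le3|I|$, which is false. Note that $H_I\subseteq H_{I'}$ for $I'\subseteq I$.

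For an edge $e$, let $\Omega^e$ be the set of all $z\in\Omega$ that satisfy every edge other than $e$. It is nonempty, as the equations can be solved along a spanning forest of $H-e$ rooted at the ends of $e$. On $\Omega^e$, the two values at $e$ add up to $\sigma:=\sum_i\sigma_i$. So all sets $\Omega^e$ are cosets of one subgroup $\Gamma$, namely the group of circulations. Let $\mathbb E_e$ denote the average over $\Omega^e$.

If $e$ and $e'$ meet at a node $i$, then subtracting $\sigma$ from $z_{i,e}$ and adding it to $z_{i,e'}$ maps $\Omega^e$ bijectively to $\Omega^{e'}$. Only the state of $i$ changes. Hence, if $g$ depends only on the states in a small set $I$, then $\mathbb E_eg$ is the same for all edges $e$ of $H_I$.

For a character $\chi$ with small support, let $\tilde{\mathbb E}\chi$ be this common value. Set $\tilde{\mathbb E}\chi=0$ for all other characters. By linearity,
$$\tilde{\mathbb E}g=\mathbb E_eg\quad\text{whenever $g$ depends only on a small set $I$ and $e\in E(H_I)$.}\tag{6}$$
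Property (i) holds because $|\tilde{\mathbb E}\chi|\le1$. Property (ii) follows from (6), since the two ends of an edge form a small set.

For (iii), group the characters with $|\chi|\le\beta h$ by their restriction to $\Gamma$. If $\chi$ and $\chi'$ lie in different groups, then $\tilde{\mathbb E}[\chi\overline{\chi'}]=0$ by (6). Within a group, fix $\chi_0$ and let $a_\chi:=\tilde{\mathbb E}[\chi\overline{\chi_0}]$. Apply (6) to the union of the supports of $\chi$, $\chi'$ and $\chi_0$, which is small. The functions $\chi\overline{\chi_0}$ and $\chi'\overline{\chi_0}$ are constant on $\Omega^e$, so $\tilde{\mathbb E}[\chi\overline{\chi'}]=a_\chi\overline{a_{\chi'}}$. The matrix $(\tilde{\mathbb E}[\chi\overline{\chi'}])$ is therefore block diagonal with positive semidefinite blocks. □

The next lemma is a variant of the Fourier smoothing theorem of [21]. We use the same potential, and take matrix square roots in place of the orthogonal splittings used there. We write $\|\cdot\|$ for the Frobenius norm.

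We need the known inequality
$$\big\|(\sqrt X-\sqrt Y)^2\big\|\le\|X-Y\|\tag{7}$$
for Hermitian $X,Y\succeq0$. To see it, let $u$ be a unit eigenvector of $\sqrt X-\sqrt Y$ with eigenvalue $\nu$. Then $|u^*(X-Y)u|=|\nu|\,u^*(\sqrt X+\sqrt Y)u\ge\nu^2$. Squaring and summing over an orthonormal eigenbasis gives (7).

For $0\le i\le h$, let $J_i(z)$ be the vertical stack of the matrices $\theta^{|\chi|/2}\chi(z)I_s$, where $\chi$ ranges over the characters of $\Omega_1\times\dots\times\Omega_i$.

**Lemma 14** *Suppose that all nodes have $\theta$-mixing encodings, where $0<\theta\le1$. Let $F_U\succeq0$ be an $s\times s$ matrix for each $U\in\prod_i\mathcal U_i$. Then there are $y\in\prod_i\mathcal Y_i$ and a Hermitian matrix $Q\succeq0$ with $\|Q\|\le3^h\max_U\|F_U\|$ such that*
$$J_h(z)^*\,Q\,J_h(z)=\mathbb E_{U\sim\pi^{y,z}}F_U\qquad\forall z\in\Omega.$$

*Proof* We construct matrices $Q_i\succeq0$ that depend on $(y_1,\dots,y_i,U_{i+1},\dots,U_h)$. They will have the property that $J_i(z)^*Q_iJ_i(z)$ is the average of $F_U$ over $U_l\sim\pi_l^{y_l,z_l}$ for $l\le i$. They will also satisfy $\mathbb E\|Q_i\|^2\le9\,\mathbb E\|Q_{i-1}\|^2$ for uniformly random arguments. We start with $Q_0:=F_U$, and the lemma follows by choosing $y$ to minimize $\|Q_h\|$.

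For step $i$, fix $y_1,\dots,y_{i-1}$ and $U_{i+1},\dots,U_h$. Then $Q_{i-1}$ is a function of $U_i$. Let $A$ be its mean, and let $\tau^2:=\mathbb E_{U_i}\|Q_{i-1}\|^2$, so that $\|A\|\le\tau$. For $y_i\in\mathcal Y_i$ and $z\in\Omega_i$, let $A_z$ be the mean of $Q_{i-1}$ under $\pi_i^{y_i,z}$. Applying (4) to the real and imaginary parts of all entries gives $\mathbb E_{y_i}\|A_z-A\|^2\le\theta^2\tau^2$.

Expand $\sqrt{A_z}=\sum_\chi\chi(z)B_\chi$ over the characters of $\Omega_i$. Let $B$ be the horizontal concatenation of $B_1$ and of the matrices $\theta^{-1/2}B_\chi$ for $\chi\ne1$. Set $Q_i:=B^*B$. With matching order of the blocks, $BJ_i=\sqrt{A_{z_i}}\,J_{i-1}$, which gives the averaging property.

By Parseval's identity,
$$BB^*=B_1B_1^*+\theta^{-1}\sum_{\chi\ne1}B_\chi B_\chi^*\ \preceq\ \mathbb E_zA_z+\theta^{-1}\,\mathbb E_z\big(\sqrt{A_z}-\sqrt A\big)^2.$$
The Frobenius norm is monotone on positive semidefinite matrices, and $\|Q_i\|=\|BB^*\|$. Using (7), we obtain
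$$\|Q_i\|\le\|A\|+(1+\theta^{-1})\,\mathbb E_z\|A_z-A\|.$$
Minkowski's inequality yields $(\mathbb E_{y_i}\|Q_i\|^2)^{1/2}\le\tau+(1+\theta^{-1})\theta\tau\le3\tau$. Squaring and averaging over the fixed arguments completes the step. □

*Proof of Theorem 11* By the rescaling theorem of Briët, Dadush and Pokutta [8], there is a factorization $M(y,U)=\operatorname{tr}(G_yF_U)$ of size $s$ in which all factors have operator norm at most $\sqrt{s\Lambda}$. Take $y$ and $Q$ from Lemma 14, and let
$$\varphi(z):=\sqrt Q\,J_h(z)\sqrt{G_y}.$$
Then $\|\varphi(z)\|^2=c(z)-\varepsilon$. Moreover, $\varphi(z)=\sum_\chi\theta^{|\chi|/2}\chi(z)D_\chi$ for matrices $D_\chi$ with
$$\|D_\chi\|^2\le\|Q\|\operatorname{tr}G_y\le3^hs^3\Lambda=:\Delta^2.$$

Let $\varphi_0$ consist of the terms with $|\chi|\le\beta h$. Both $\|\varphi(z)\|$ and $\|\varphi_0(z)\|$ are at most $d^{2h}\Delta$, and $\|\varphi(z)-\varphi_0(z)\|\le d^{2h}\theta^{\beta h/2}\Delta$. Hence
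$$\big|\,\|\varphi(z)\|^2-\|\varphi_0(z)\|^2\,\big|\le2d^{4h}\theta^{\beta h/2}\Delta^2\qquad\forall z\in\Omega.$$
By Lemma 13 (ii), $\tilde{\mathbb E}\|\varphi\|^2=-\varepsilon$. By Lemma 13 (iii), applied to each entry of $\varphi_0$, we have $\tilde{\mathbb E}\|\varphi_0\|^2\ge0$. Lemma 13 (i) now gives
$$\varepsilon\le2d^{6h}\theta^{\beta h/2}\Delta^2=2s^3\Lambda\big(3d^6\theta^{\beta/2}\big)^h.\qquad\square$$
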